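# Exact rates for distance-based functional regression with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Gaussian element of a Hilbert space whose covariance eigenvalues are regularly spaced and of order $j^{-a}$, $a>1$. Let $Y=m(X)+\epsilon$ be a Hilbert-valued response with independent square integrable noise. At almost every point $x$ we find the minimax rate for estimating $m(x)$ among all estimates, linear or not, that use the covariates only through their distances to $x$. For any finite number $q\ge2$ of bounded derivatives the rate is $(\log n)^{-(a-1)/2}(\log\log n)^{-(a-1)/a}$. For analytic $m$ it is $(\log n)^{-(a-1)(a+2)/(2a)}$, and it is no faster when $m$ is linear and there is no noise. A nearest neighbor estimate with explicit signed weights attains both rates almost surely.

## 1. Introduction

Let $\mathcal F$ and $\mathcal H$ be separable real Hilbert spaces, and suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $\mathcal F\times\mathcal H$. The standard nonparametric estimates of $m(x)=E(Y|X=x)$ are the kernel and $k$-nearest neighbor ($k$-NN) estimates [4, 10]. Both are computed from the responses and the distances $\|X_i-x\|$ alone. We call an estimate with this property *radial*.

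Lian [13] obtained almost sure rates for averages of functional responses with general nonnegative weights, and noted that they are logarithmic for typical Gaussian covariates. If the covariance eigenvalues are of order $j^{-a}$ and $m$ is Lipschitz, the rate is
$$\rho_n=(\log n)^{-(a-1)/2}.$$
Logarithmic rates are known to be unavoidable over Hölder-type classes [6, 14, 15]. Such lower bounds hide a bump in a small ball. A bump of radius $\rho_n$ with $q$ bounded derivatives has height only $\rho_n^q$, and analytic bumps do not exist. These bounds therefore leave open whether smoothness can rescue distance-based methods.

In finite dimensions it can. When the regression function and the design density are smooth, signed weights cancel successive terms of the bias, and the rate approaches $n^{-1/2}$ as the smoothness grows; see [17, 20, 21] for versions of this idea. For functional data, a first-order expansion of the bias is given in [9]. Local linear methods [1, 2] and the functional linear model [5] use more than distances. Consistency without smoothness is a separate matter, for which see [11, 18]. To our knowledge, the optimal rate of radial estimates was not known for any smoothness class beyond Lipschitz when the covariate is an infinite-dimensional Gaussian element.

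We determine this rate at almost every $x$, for Gaussian covariates with regularly spaced eigenvalues of order $j^{-a}$. Put $\kappa=(a-1)/a$. The first row of the table is the known benchmark, and the other two are proved here, with matching upper and lower bounds.

| Regression function | Rate | Brownian motion in $L^2[0,1]$ |
|---|---|---|
| Lipschitz | $\rho_n$ | $(\log n)^{-1/2}$ |
| $q$ bounded derivatives, any $q\ge2$ | $\rho_n(\log\log n)^{-\kappa}$ | $(\log n\,\log\log n)^{-1/2}$ |
| analytic, or linear | $\rho_n(\log n)^{-\kappa}$ | $(\log n)^{-1}$ |

Thus the second derivative is worth a power of $\log\log n$, and any finite number of further derivatives is worth nothing. Analyticity does improve the exponent, but negative weights are needed for a weighted average to benefit. The lower bounds cover every radial estimate, even one that knows the law of $X$ and receives noiseless responses.

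The proofs rest on a link with inverse problems. For linear $m$, a Gaussian kernel has the bias of Tikhonov regularization. We show that combining $d$ bandwidths has the effect of dividing the bandwidth by $d$, at a cost exponential in $d$, and that nothing better is possible. The polynomial extremal problem in our lower bounds is the one familiar from conjugate gradient methods [8, 16]. Extrapolation of Tikhonov regularization is studied in [12], and our coefficients are a variant of those of Salzer [19].

## 2. Estimation and rates of convergence

We work with the model $Y=m(X)+\epsilon$, where $\epsilon$ is independent of $X$, $E\epsilon=0$ and $E\|\epsilon\|^2<\infty$. The case $\epsilon=0$ is allowed. The point $x$ is fixed. A *radial estimate* is any measurable function of $(\|X_i-x\|,Y_i)_{i\le n}$. It may depend on $x$ and on the laws of $X$ and $\epsilon$.

**Example 1.** A weighted average
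$$\hat m(x)=\sum_{i=1}^n v_{ni}Y_i \tag{2.1}$$
is radial whenever the real weights $v_{ni}$ are functions of the $n$ distances. This includes both examples in [13], kernels of higher order, and polynomial fits in the distance. Local medians, and bandwidth selection by comparing such estimates at $x$, give nonlinear radial estimates.

**Example 2.** Let $H$ be the distance from $x$ to its $k$-th nearest neighbor, where $k=\lceil n^{7/8}\rceil$. Given an integer $d\ge1$, put
$$z=\frac{\sqrt{\log n}}{8H},\qquad \psi(w)=w+\frac{w}{\log w},\qquad t_l=\psi\big(z(1+l/d)\big)^2,\quad 1\le l\le d.$$
Let $\gamma_1,\dots,\gamma_d$ be proportional to $(-1)^{d-l}\binom dl l^{d+3}$, with sum one. The *extrapolated $k$-NN estimate of order $d$* is (2.1) with
$$v_{ni}=\sum_{l=1}^d\gamma_l\,\frac{\exp(-t_l\|X_i-x\|^2/2)}{\sum_j\exp(-t_l\|X_j-x\|^2/2)} .$$
If $z<3$, we use the simple $k$-NN estimate instead.

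Our first two assumptions concern the design. We write $A\asymp B$ when $A/B$ stays between two positive constants.

**Assumption 1.** $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where $(e_j)$ is an orthonormal basis and the $\xi_j$ are independent standard normal variables. For some $a>1$,
$$\lambda_j\asymp j^{-a},\qquad 0\le\lambda_j-\lambda_{j+1}\le Cj^{-a-1}.$$

The conditions on the ordered eigenvalues hold if $\lambda_j=cj^{-a}(1+O(1/j))$. This covers Brownian motion and the Brownian bridge, with $a=2$. By [7] it also covers fractional Brownian motion, with $a$ equal to one plus twice the Hurst index.

**Assumption 2.** Write $x_j=\langle x,e_j\rangle=\sqrt{\lambda_j}\,\eta_j$. There are $c,C>0$ such that

- (i) $\sum_{j\le N}\eta_j^2\le CN$ for all $N$;
- (ii) $|\eta_j|\ge cj^{-2}$ for all $j$;
- (iii) $\sum_{j\in I}\eta_j^2\ge c|I|$ for every finite interval $I$ of positive integers with $|I|\ge(\max I)^{1/5}$.

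Almost every $x$ under the law of $X$ satisfies Assumption 2. Part (i) follows from the strong law. Parts (ii) and (iii) follow from the Borel–Cantelli lemma, using $P(\chi^2_N\le N/2)\le e^{-N/16}$ for (iii).

For the upper bounds we need one of two local smoothness conditions.

**Assumption 3.** For some $B,r>0$, $0<\alpha\le1$ and a linear map $A_1$, we have $\|m(x)\|\le B$, $\|A_1\|\le B$ and
$$\|m(x+y)-m(x)-A_1y\|\le B\|y\|^{1+\alpha}\quad\text{for }\|y\|<r.$$

**Assumption 4.** For some $B,r>0$ there are $q$-linear maps $A_q$ with $\|A_q\|\le Br^{-q}$ such that $m(x+y)=\sum_{q\ge0}A_q(y,\dots,y)$ for $\|y\|<r$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $E\|Y\|^2<\infty$, and let $\hat m$ be the estimate of Example 2.*

*(a) Under Assumption 3, take $d=\lceil c\log\log n\rceil$ with $0<c\le\alpha(a-1)/4$. Then $\|\hat m(x)-m(x)\|=O(\rho_n(\log\log n)^{-\kappa})$ almost surely.*

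*(b) Under Assumption 4, take $d=\lceil(\log n)/10\rceil$. Then $\|\hat m(x)-m(x)\|=O(\rho_n(\log n)^{-\kappa})$ almost surely.*

*For fixed $B,r,\alpha$ and a fixed bound on $E\|Y\|^2$, these bounds hold with a common constant and with probability tending to one uniformly in $m$.*

The estimate in (b) requires no knowledge of $a$, $B$ or $r$.

Let $\mathcal L$ be the class of linear maps $\mathcal F\to\mathcal H$ of norm at most one. Let $\mathcal C_q$ be the class of maps whose Fréchet derivatives of orders $0,\dots,q$ are bounded by one.

**Theorem 2.** *Under Assumptions 1 and 2 there is $c>0$ such that, for every law of $\epsilon$,*
$$\liminf_n\ \inf_{\hat m\ \mathrm{radial}}\ \sup_{m\in\mathcal L}P\big(\|\hat m(x)-m(x)\|\ge c\rho_n(\log n)^{-\kappa}\big)\ge\tfrac12 .$$

**Theorem 3.** *Under Assumptions 1 and 2, for every integer $q\ge2$ there is $c>0$ such that, for every law of $\epsilon$,*
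$$\liminf_n\ \inf_{\hat m\ \mathrm{radial}}\ \sup_{m\in\mathcal C_q}P\big(\|\hat m(x)-m(x)\|\ge c\rho_n(\log\log n)^{-\kappa}\big)\ge\tfrac12 .$$

The class $\mathcal C_q$ satisfies Assumption 3 with $\alpha=1$, and $\mathcal L$ satisfies Assumption 4, in both cases with common constants. The three theorems therefore give the following.

**Corollary 1.** *Under Assumptions 1 and 2, the minimax rate in probability among radial estimates is $\rho_n(\log\log n)^{-\kappa}$ over $\mathcal C_q$, for each $q\ge2$. It is $\rho_n(\log n)^{-\kappa}$ over any class that contains $\mathcal L$, satisfies Assumption 4 with common constants, and has $E\|m(X)\|^2$ uniformly bounded.*

With functional responses, a single regression function exhibits the limits of all weighted averages.

**Corollary 2.** *Let Assumptions 1 and 2 hold, with $\mathcal H=\mathcal F$ and $m$ the identity. There is $c>0$ such that, for large $n$, every estimate (2.1) whose weights are functions of the distances satisfies*
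$$E\|\hat m(x)-x\|\ge c\rho_n(\log n)^{-\kappa}.$$
*If the weights form a probability vector, then $E\|\hat m(x)-x\|\ge c\rho_n$.*

**Remark 1.** The last assertion shows that the rate $\rho_n$ from [13] cannot be improved with probability weights, even for the identity map. By Theorem 1(b), signed weights multiply its exponent by $1+2/a$.

**Remark 2.** The loss in Theorem 2 comes from reducing the covariates to distances. If the covariance is known, the nonradial weights $v_{ni}=n^{-1}\sum_{j\le N}x_j\langle X_i,e_j\rangle/\lambda_j$ have squared bias $O(N^{1-a})$ and variance $O(N/n)$ over $\mathcal L$. Taking $N\asymp n^{1/a}$ gives the polynomial rate $n^{-\kappa/2}$.

## 3. Proofs

Assumptions 1 and 2 are in force throughout, and $c,C$ are positive constants that may change from line to line. Put $U=\|X-x\|^2/2$ and $Z(t)=Ee^{-tU}$. For $\beta\in\mathcal F$ define
$$b(t)=\sum_j\beta_jx_j\frac{t\lambda_j}{1+t\lambda_j},\qquad V(t)=\sum_j\frac{\beta_j^2\lambda_j}{1+t\lambda_j}.$$
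Integration in each coordinate gives, for $\operatorname{Re}t\ge0$ and $y\in\mathbb C$,
$$Z(t)=\prod_j(1+t\lambda_j)^{-1/2}\exp\Big\{-\frac{tx_j^2}{2(1+t\lambda_j)}\Big\},\qquad Ee^{-tU+y\langle\beta,X\rangle}=Z(t)e^{yb(t)+y^2V(t)/2}. \tag{3.1}$$
In particular, for real $\omega,s$ and $D(\omega)=\prod_j(1+\omega^2\lambda_j^2)^{-1/4}$,
$$\big|Ee^{-i\omega U+is\langle\beta,X\rangle}\big|=D(\omega)\exp\Big\{-\frac12\sum_j\frac{\lambda_j(\omega x_j+s\beta_j)^2}{1+\omega^2\lambda_j^2}\Big\}. \tag{3.2}$$
For real $t\ge0$, reweighting the law of $X$ by $e^{-tU}/Z(t)$ gives $X-x$ the law of
$$G_t=\sum_j\Big(-\frac{x_j}{1+t\lambda_j}+\frac{\sqrt{\lambda_j}\,\xi_j}{(1+t\lambda_j)^{1/2}}\Big)e_j. \tag{3.3}$$

**Lemma 1.** *For $t\ge1$, small $u>0$ and real $\omega$,*
$$\sum_j\frac{\lambda_j+x_j^2}{1+t\lambda_j}\le Ct^{-\kappa},\qquad -\log Z(t)\asymp t^{1/a},$$
$$-\log P(U\le u)\asymp u^{-1/(a-1)},\qquad D(\omega)\le Ce^{-c|\omega|^{1/a}}.$$

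*Proof.* The sequence $\lambda_j/(1+t\lambda_j)$ is nonincreasing and has sum $O(t^{-\kappa})$. Summation by parts and Assumption 2(i) give the first bound. The second follows because $\sum_j\log(1+t\lambda_j)\asymp t^{1/a}$. For the third, use
$$Z(t)-e^{-tu}\le P(U\le u)\le e^{tu}Z(t) \tag{3.4}$$
with $t=Ku^{-1/\kappa}$, taking $K$ large on the left and small on the right. For the last, keep only the factors with $|\omega|\lambda_j\ge1$. ∎

The next lemma shows that the values of an analytic function at $1,\dots,d$ reach as far as $d^2$.

**Lemma 2.** *We have $\sum_l|\gamma_l|\le6^{d+1}$. Suppose that $f$ takes values in a complex Banach space, is analytic near $\{\operatorname{Re}\zeta\ge0\}$, and satisfies $\|f(\zeta)\|\le A|\zeta|^{1-\kappa}/\operatorname{Re}\zeta$ for $\operatorname{Re}\zeta>0$. Then*
$$\Big\|\sum_{l=1}^d\gamma_lf(l)\Big\|\le48Ad^{-2\kappa}.$$

*Proof.* Put $S=d(d+1)$ and
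$$a_l=\frac{l^{d+2}}{\prod_{j\le d,\,j\ne l}(l-j)}=\frac{(-1)^{d-l}}{d!}\binom dl l^{d+3}.$$
The divided difference $\sum_la_l$ is the complete symmetric polynomial of degree three in $1,\dots,d$. It is therefore at least $(S/2)^3/6=S^3/48$. Also $\sum_l|a_l|\le(2e)^dd^3$, which proves the first claim.

Consider the circle with diameter $[0,S]$. On it $\operatorname{Re}(1/\zeta)=1/S$, so $\prod_{j\le d}|1-j/\zeta|\ge1-\sum_{j\le d}j/S=1/2$. Moreover $\|\zeta^2f(\zeta)\|\le AS|\zeta|^{1-\kappa}\le AS^{2-\kappa}$ there. By the residue theorem,
$$\Big\|\sum_la_lf(l)\Big\|=\Big\|\frac1{2\pi i}\oint\frac{\zeta^{d+2}f(\zeta)}{\prod_{j\le d}(\zeta-j)}\,d\zeta\Big\|\le AS^{3-\kappa}.$$
Dividing by $\sum_la_l$ finishes the proof. ∎

**Proof of Theorem 1.** Put $U_i=\|X_i-x\|^2/2$ and
$$\hat m_t=\frac{\sum_ie^{-tU_i}Y_i}{\sum_ie^{-tU_i}},\qquad M(t)=\frac{E(e^{-tU}Y)}{Z(t)}=Em(x+G_t).$$
In both cases $\sum_l|\gamma_l|\le Cn^{1/5}$.

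*Step 1: The bandwidths.* By Lemma 1, $P(\|X-x\|\le C\rho_n)\ge2k/n$ for a large $C$. The binomial Chernoff bound gives $P(H>C\rho_n)\le e^{-k/4}$. Hence, almost surely for large $n$,
$$z\ge c(\log n)^{a/2},\qquad\text{and so}\qquad z^{-\kappa}\le C\rho_n. \tag{3.5}$$
Since $z^2\le t_l\le16z^2=(\log n)/(4H^2)$, we also have $\sum_ie^{-t_lU_i}\ge kn^{-1/8}\ge n^{3/4}$. Steps 2 and 3 are deterministic and hold for every $z$ satisfying (3.5).

*Step 2: The Taylor polynomial.* In case (a) put $\Pi(y)=A_1y$. In case (b) put $\Pi(y)=\sum_{1\le q<Q}A_q(y,\dots,y)$, where $Q=\lceil\log n\rceil$. Extend each $A_q$ to the complexified spaces, which multiplies its norm by at most $2^q$.

For $\operatorname{Re}\zeta\ge0$ let $w=z(1+\zeta/d)$, $s=\psi(w)$ and $t=s^2$. Then $|w|\le|s|\le2|w|$. With $\vartheta=\arg w$,
$$\operatorname{Re}\frac w{\log w}=\frac{|w|(\cos\vartheta\,\log|w|+\vartheta\sin\vartheta)}{|\log w|^2}\ge\frac{|w|}{|\log w|^2}.$$
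Since $|\arg w|\le|\arg\zeta|$, it follows that
$$\Gamma:=\frac{|s|}{\operatorname{Re}s}\le2\min\Big\{\frac{|\zeta|}{\operatorname{Re}\zeta},\ |\log w|^2\Big\}. \tag{3.6}$$
For $\lambda\ge0$ we have $|1+t\lambda|\ge(1+|t|\lambda)/\Gamma$, as is seen by taking the real part of $e^{-i\arg s}(1+t\lambda)$. Thus (3.3), with the principal square root, defines $G_t$ analytically for $t\notin(-\infty,0]$. Its norm is locally bounded by a multiple of $\|x\|+\|X\|$. Consequently $f(\zeta)=E\Pi(G_t)$ is analytic near the closed right half-plane.

Let $\mu_j=\lambda_j/|1+t\lambda_j|$ and $R=\sum_j\mu_j\xi_j^2=\|G_t-EG_t\|^2$. By Lemma 1,
$$\|EG_t\|^2+\sum_j\mu_j\le C\Gamma^2|t|^{-\kappa},\qquad\max_j\mu_j\le\Gamma/|t|.$$
Gaussian integration by parts gives $ER^q\le\{\sum_j\mu_j+2(q-1)\max_j\mu_j\}ER^{q-1}$. By (3.5), $\lceil\log n\rceil\le C|t|^{1/a}$. Therefore
$$(E\|G_t\|^q)^{1/q}\le C\Gamma|w|^{-\kappa},\qquad1\le q\le\lceil\log n\rceil. \tag{3.7}$$
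By the second bound in (3.6), the right side tends to zero uniformly in $\zeta$. We may therefore sum a geometric series and then use the first bound in (3.6):
$$\|f(\zeta)\|\le C\Gamma|w|^{-\kappa}\le C(z/d)^{-\kappa}\frac{|\zeta|^{1-\kappa}}{\operatorname{Re}\zeta}.$$
Lemma 2 now yields
$$\Big\|\sum_l\gamma_lE\Pi(G_{t_l})\Big\|\le C(zd)^{-\kappa}\le C\rho_nd^{-\kappa}. \tag{3.8}$$

*Step 3: The remainder.* For all real $y$,
$$\|m(x+y)-m(x)-\Pi(y)\|\le\|m(x+y)\|\,I\{\|y\|>r/2\}+\begin{cases}C\|y\|^{1+\alpha}&\text{in (a)},\\ 2B(2\|y\|/r)^Q&\text{in (b)}.\end{cases}$$
Take $y=G_{t_l}$. The first term has expectation at most $e^{-t_lr^2/8}E\|m(X)\|/Z(t_l)$, which is $O(1/n)$ by Lemma 1 and (3.5). For the second term use (3.7) with $\Gamma=1$. Its expectation is $O(\rho_n^{1+\alpha})$ in (a), and at most $2B(C\rho_n)^Q=O(1/n)$ in (b).

After multiplication by $6^{d+1}$, all these terms are $o(\rho_nd^{-\kappa})$, by the choice of $d$ and because $\log6<2$. The same bounds show that the $M(t_l)$ are uniformly bounded.

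*Step 4: The random error.* Let
$$S_n=\sup_u\Big\|\sum_{i\le n}\big(Y_iI\{U_i\le u\}-E[YI\{U\le u\}]\big)\Big\|,$$
and define $S_n'$ in the same way with the responses replaced by $1$. Symmetrize, order the observations by $U_i$, and apply Doob's inequality to the random signs. This gives $ES_n^2\le16nE\|Y\|^2$. As $(S_n)$ is a submartingale, $P(\max_{n\le2^j}S_n>j2^{j/2})\le C/j^2$. Hence $S_n$, and likewise $S_n'$, is $O(\sqrt n\log n)$ almost surely.

Since $e^{-tU}=\int_0^\infty I\{U\le u\}\,te^{-tu}du$, for all $t>0$ simultaneously
$$\|\hat m_t-M(t)\|\le\frac{S_n+\|M(t)\|S_n'}{\sum_ie^{-tU_i}}.$$
By Step 1, $\sum_l|\gamma_l|\,\|\hat m_{t_l}-M(t_l)\|=O(n^{-1/20}\log n)$ almost surely. Together with (3.8) and Step 3, this proves (a) and (b). For the uniform assertion, apply Chebyshev's inequality to $S_n$ and $S_n'$. ∎

Both lower bounds use a linear functional that is large at $x$ but whose sign is almost invisible from the distances.

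**Lemma 3.** *There are $K_0,c>0$ with the following property. If $d\ge1$ and $T\ge(K_0(d+1))^a$, there is a unit vector $\beta$, supported on the indices with $c/(Td^2)\le\lambda_j\le1/(3T)$, such that*
$$\langle\beta,x\rangle\ge c(Td^2)^{-\kappa/2}.$$
*For $\operatorname{Re}t\ge0$ it satisfies $|b(t)|\le\|x\|$, and $|b(t)|\le\|x\|e^{-d}$ if also $|t|\le T$.*

*Proof.* Put $h=(3T)^{-1/2}/(d+1)$. For $0\le l\le d$ let
$$I_l=\{j:\ l+\tfrac1{16}\le\sqrt{\lambda_j}/h\le l+\tfrac18\},\qquad\nu_l=\sum_{j\in I_l}x_j^2,\qquad J_l=((l+1)h)^{-2/a}.$$

*Step 1: The masses $\nu_l$.* We have $J_l\ge K_0(d+1)$, and $j\asymp J_l$ on $I_l$. By Assumption 1, the gaps between consecutive values of $\sqrt{\lambda_j}$ in this range are at most $C(l+1)h/J_l$. For large $K_0$ it follows that $I_l$ is nonempty and $|I_l|\ge cJ_l/(l+1)$.

If $l+1\le J_l^{3/4}$, then Assumption 2(iii) applies and gives $\sum_{I_l}\eta_j^2\ge cJ_l/(l+1)$. Otherwise $l^2/d\ge J_l^{1/2}/4$, and Assumption 2(ii) gives $e^{l^2/d}\sum_{I_l}\eta_j^2\ge cJ_l$. In either case
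$$e^{l^2/d}\nu_l\ge ch^{2\kappa}(l+1)^{1-2/a}. \tag{3.9}$$

*Step 2: Interpolation.* Let $\varepsilon=1/8$ and take any $y_l\in(l,l+\varepsilon]$, $0\le l\le d$. The Lagrange coefficients for evaluation at zero from the nodes $h^2y_l^2$ are $L_l=\prod_{i\ne l}y_i^2/(y_i^2-y_l^2)$. We claim that
$$|L_l|\le C(l+1)^{-1}e^{-l^2/(2d)}. \tag{3.10}$$
For $l=0$ this follows from the convergence of $\prod_{i\ge1}i^2/(i^2-\varepsilon^2)$.

For $l\ge1$, the factor with $i=0$ has modulus at most $l^{-2}$. The factor with $i\ge1$ has modulus at most $i^2/|i^2-l^2|$ times
$$\Big(1+\frac\varepsilon i\Big)^2\Big(1-\frac\varepsilon{l-i}\Big)^{-1}\quad(i<l),\qquad\Big(1-\frac{3l\varepsilon}{i^2-l^2}\Big)^{-1}\quad(i>l).$$
Use $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$, and $\sum_{i>l}2l/(i^2-l^2)=\sum_{i\le2l}1/i$. The product of these corrections is then at most $\exp(7\varepsilon\sum_{i\le2l}1/i)\le Cl$. Finally,
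$$\prod_{1\le i\le d,\ i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{2(d!)^2}{(d-l)!\,(d+l)!}\le2e^{-l^2/(2d)}.$$
This proves (3.10).

*Step 3: The vector $\beta$.* Let $p$ be a real polynomial of degree at most $d$ with $p(0)=1$, and put $I=\bigcup_lI_l$. Interpolate at the eigenvalue from each $I_l$ at which $|p|$ is smallest. By the Cauchy–Schwarz inequality, (3.9) and (3.10),
$$1\le\Big(\sum_l\frac{L_l^2}{\nu_l}\Big)\sum_{j\in I}x_j^2p(\lambda_j)^2\le Ch^{-2\kappa}\sum_{l\ge0}(l+1)^{2/a-3}\ \sum_{j\in I}x_j^2p(\lambda_j)^2 .$$
The series converges because $a>1$. So the vector $(x_j)_{j\in I}$ is at distance at least $ch^\kappa$ from the span of the vectors $(\lambda_j^ix_j)_{j\in I}$, $1\le i\le d$. Let $\beta$ be its normalized component orthogonal to that span. Then $\langle\beta,x\rangle\ge ch^\kappa$, and orthogonality gives
$$b(t)=\sum_j\beta_jx_j(-t\lambda_j)^d\frac{t\lambda_j}{1+t\lambda_j}.$$
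Since $|t\lambda/(1+t\lambda)|\le1$ for $\operatorname{Re}t\ge0$, the two expressions for $b$ give the two bounds. ∎

We use the following form of the two-point argument. Suppose that real functions $m_\pm$ satisfy $m_\pm(x)=\pm\Delta$, and that the laws of $(U,m_\pm(X))$ are at total variation distance $o(1/n)$. Multiply $m_\pm$ by a unit vector of $\mathcal H$. Adding independent noise cannot increase total variation, so the two laws of the radial data are at distance $o(1)$. Every radial estimate then has error at least $\Delta$ with probability at least $1/2-o(1)$ under one of them.

**Proof of Theorem 2.** Apply Lemma 3 with $d=\lceil6\log n\rceil$ and $T=(K(d+1))^a$, where $K\ge K_0$ is a large constant. Take $m_\pm=\pm\langle\beta,\cdot\rangle$. Then $\langle\beta,x\rangle\ge c\rho_n(\log n)^{-\kappa}$ and $\sigma^2:=V(0)\ge c/(Td^2)$.

Let $\Phi_\pm(\omega,s)=Ee^{-i\omega U\pm is\langle\beta,X\rangle}$. Changing the sign of $\beta$ changes the sign of $b$ and leaves $V$ unchanged. By (3.1) and the inequality $|e^y-e^{-y}|\le2|y|e^{|\operatorname{Re}y|}$,
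$$|\Phi_+-\Phi_-|\le2|s|\,|b(i\omega)|\,(|\Phi_+|+|\Phi_-|).$$
By (3.2) and the triangle inequality,
$$|\Phi_\pm|\le D(\omega)\exp\Big\{-\frac{(\sigma|s|-C|\omega|)_+^2}{2(1+\omega^2\lambda_1^2)}\Big\}.$$
Thus $\Phi_\pm$ are integrable. Lemmas 1 and 3 give
$$\iint|\Phi_+-\Phi_-|\le\frac C{\sigma^2}\int(1+\omega^2)D(\omega)|b(i\omega)|\,d\omega\le\frac C{\sigma^2}\big(e^{-d}+e^{-cT^{1/a}}\big)\le\frac{C}{\sigma^2n^{6}}$$
for large $K$. By Fourier inversion, the densities of $(U,m_\pm(X))$ differ everywhere by at most $C\sigma^{-2}n^{-6}$. By Markov's inequality, both laws put mass $O(n^{-2})$ outside $[0,n^2]\times[-n^2,n^2]$. Their total variation distance is therefore $O(\sigma^{-2}n^{-2})=o(1/n)$. ∎

**Proof of Theorem 3.** We now apply Lemma 3 with $d$ of order $\log\log n$. The two linear functions can then be distinguished in principle, but a small smooth correction removes the difference.

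Put $\ell=\log n$ and $w_0=4\sqrt\ell$. Let $u_n=c_0\ell^{1-a}$, with $c_0$ so small that $P(U\le4u_n)\le n^{-2}$. Take $\beta$ from Lemma 3 with
$$T=(K\ell)^a,\qquad d=\lceil K_1\log\ell\rceil .$$
The constant $K$ is chosen in Step 2, and $K_1$ is chosen last. We write $\Lambda$ for a power of $\ell$ whose exponent may change from line to line but depends only on $a$ and $q$. All estimates are for large $n$. By taking $K_1$ large we may assume $\Lambda e^{-d}\to0$ at each of the finitely many places where this is needed.

Let $\sigma^2=V(0)$, so that $1/\sigma\le\Lambda$. Let $W=\langle\beta,X\rangle/\sigma$, which has the standard normal density $\varphi$.

*Step 1: The conditional law.* Given $W=w$, the vector $X$ is Gaussian with mean $wp$, where $p=\sigma^{-1}\sum_j\lambda_j\beta_je_j$ and $\|p\|^2\le1/T$. Its covariance is that of $X$ minus $p\otimes p$. By interlacing, its eigenvalues satisfy $\lambda_{j+1}\le\lambda_j'\le\lambda_j$.

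Put $L(t,w)=\varphi(w)E(e^{-tU}|W=w)$. Reweight the conditional law by $e^{-\theta U}$ and apply (3.2) to the resulting Gaussian law. This gives
$$|L(\theta+i\omega,w)|\le L(\theta,w)\prod_j\Big(1+\frac{\omega^2\lambda_j'^2}{(1+\theta\lambda_j')^2}\Big)^{-1/4},\qquad\theta\ge0. \tag{3.11}$$
For $|\omega|\ge\theta$ the product is at most $Ce^{-c|\omega|^{1/a}}$.

Let $\tilde b=b/\sigma$ and $\tilde V=V/\sigma^2$. By (3.1), for real $t>0$,
$$L(t,w)=\frac{Z(t)}{(2\pi\tilde V(t))^{1/2}}\exp\Big\{-\frac{(w-\tilde b(t))^2}{2\tilde V(t)}\Big\}. \tag{3.12}$$
The number $\tilde V(t)$ is an average of numbers $1/(1+t\lambda_j)$ with $\lambda_j\le1/(3T)$. Hence $\operatorname{Re}\tilde V\ge(1+|t|)^{-2}$ for $\operatorname{Re}t>0$, and (3.12) extends analytically to this half-plane. There $|\tilde b|\le\Lambda$. If also $|t|\le T$, then $|\tilde V-1|\le1/3$ and $|\tilde b|\le\Lambda e^{-d}$.

It follows that $(U,W)$ has a smooth density, given for any $\theta>0$ by
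$$f(u,w)=\frac1{2\pi}\int e^{(\theta+i\omega)u}L(\theta+i\omega,w)\,d\omega. \tag{3.13}$$

*Step 2: The choice of $\theta$.* Let $|w|\le w_0$ and $F_w(u)=P(U\le u|W=w)$. Gaussian measures are log-concave [3], so the measure of a ball is a log-concave function of its center and radius. Thus $F_w(u)$ is log-concave in $w$. It is also log-concave in $u$, since it increases with the radius $\sqrt{2u}$, which is concave in $u$.

There are constants $0<u_*<u^*$, independent of $n$ and $w$, with $F_w(u_*)\le1/4$ and $F_w(u^*)\ge1/2$. The first comes from $F_w(u)\le e^{tu}\prod_j(1+t\lambda_{j+1})^{-1/2}$. The second comes from Markov's inequality, because $\|wp\|\to0$.

Take $t=(K_2\ell)^a\le T$ in (3.12) and in the conditional version of (3.4). If $K_2$ is large, we obtain
$$F_w(u_n)\ge e^{-C(K_2+1)\ell}-e^{-c_0K_2^a\ell}\ge n^{-C},$$
with a constant that does not depend on $K\ge K_2$.

On $\Omega=[2u_n,u_*]\times[-w_0,w_0]$ define $\theta=\theta(u,w)=F_w'(u)/F_w(u)$. Concavity of $\log F_w$ gives $(\log2)/u^*\le\theta\le C\ell/u_n$. We fix $K$ so large that
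$$c\le\theta\le T/2,\qquad\text{and we note that}\qquad f(u,w)=\theta\,\varphi(w)F_w(u). \tag{3.14}$$
Concavity also gives $F_w(y)\le\min\{1,F_w(u)e^{\theta(y-u)}\}$ for all $y\ge0$. Integrating against $\theta e^{-\theta y}dy$, we get
$$e^{\theta u}L(\theta,w)\le\varphi(w)F_w(u)\{1+\theta u-\log F_w(u)\}\le\Lambda f(u,w). \tag{3.15}$$

*Step 3: The density is nearly even.* Let $g(u,w)=f(u,-w)-f(u,w)$, and let $\partial$ denote any partial derivative of order $0,\dots,q$. We claim that on $\Omega$
$$|\partial f|\le\Lambda f,\qquad|\partial g|\le\Lambda e^{-d}f. \tag{3.16}$$
Differentiate (3.13) with $\theta$ fixed, and only then put $\theta=\theta(u,w)$. By (3.12), differentiation multiplies the integrand by a factor of modulus at most $\Lambda(1+|t|)^{2q}$, where $t=\theta+i\omega$. Splitting the integral at $|\omega|=T/2$ and using (3.11) and (3.15) proves the first bound.

For $g$, the transform is
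$$L(t,-w)-L(t,w)=L(t,w)\big\{e^{-2w\tilde b(t)/\tilde V(t)}-1\big\}.$$
When $|\omega|\le T/2$, the expression in braces and its $w$-derivatives are at most $\Lambda e^{-d}$. In particular $L(\theta,-w)\le2L(\theta,w)$. When $|\omega|>T/2$, apply (3.11) to the two terms separately. They contribute at most $\Lambda e^{-cT^{1/a}}f\le e^{-d}f$. This proves (3.16).

*Step 4: A small transport map.* For $(u,w)\in\Omega$ define $\delta=\delta(u,w)$ by
$$\int_{-w_0}^{w+\delta}f(u,y)\,dy=\int_{-w_0}^{w}f(u,-y)\,dy .$$
Thus $w\mapsto w+\delta(u,w)$ is the increasing map of $[-w_0,w_0]$ onto itself that carries $f(u,-w)dw$ to $f(u,w)dw$. It is smooth by the implicit function theorem. Equivalently,
$$\int_0^{\delta}\frac{f(u,w+y)}{f(u,w)}\,dy=\frac{N(u,w)}{f(u,w)},\qquad N(u,w)=\int_{-w_0}^wg(u,y)\,dy=-\int_w^{w_0}g(u,y)\,dy. \tag{3.17}$$
The two expressions for $N$ agree because $g$ is odd in its second argument.

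The function $y\mapsto\varphi(y)F_y(u)$ is log-concave. On one of the intervals $[-w_0,w]$ and $[w,w_0]$ it is therefore largest at $w$. On that interval $f(u,y)\le\Lambda f(u,w)$, by (3.14). Using the corresponding expression for $N$ together with (3.16), we obtain $|\partial N|\le\Lambda e^{-d}f$. Hence $|\partial(N/f)|\le\Lambda e^{-d}$.

Since $|\partial_w\log f|\le\Lambda$, the integrand on the left of (3.17) lies in $[1/2,2]$ for $|y|\le1/\Lambda$. It follows that $|\delta|\le\Lambda e^{-d}$.

Now regard the left side of (3.17) as a function of $(u,w,\delta)$. Its $\delta$-derivative is at least $1/2$. Its derivatives up to order $q$ are at most $\Lambda$, and those not involving $\delta$ are at most $\Lambda|\delta|$. When (3.17) is differentiated, every term on the left other than the one with the highest derivative of $\delta$ either is of this last kind or contains a lower derivative of $\delta$ as a factor. Induction on the order gives
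$$|\partial\delta|\le\Lambda e^{-d}\quad\text{on }\Omega. \tag{3.18}$$

*Step 5: The two functions.* Choose smooth cutoff functions as follows.

- $\chi$ is fixed, with $\chi(0)=1$ and $\chi=0$ on $[u_*/2,\infty)$.
- $\chi_1=0$ on $[0,3u_n]$ and $\chi_1=1$ on $[4u_n,\infty)$.
- $\chi_2=1$ on $[-w_0/2,w_0/2]$, with support in $(-w_0,w_0)$.

Their derivatives up to order $q$ may be taken to be at most $\Lambda$. Viewing $U$ and $W$ as functions on $\mathcal F$, put
$$m_+=\chi(U)\,\sigma W,\qquad m_-=\chi(U)\,\sigma\{-W+\chi_1(U)\chi_2(W)\,\delta(U,-W)\}.$$
The derivatives of $m_+$ up to order $q$ are bounded by a constant. By (3.18) and the chain rule, those of $m_++m_-$ are at most $\Lambda e^{-d}\le1$. Moreover $m_\pm(x)=\pm\langle\beta,x\rangle$, and $\langle\beta,x\rangle\ge c\rho_n(\log\log n)^{-\kappa}$ by Lemma 3.

Let $W'=-W+\delta(U,-W)$ when $(U,W)\in\Omega$, and $W'=W$ otherwise. By Step 4, $(U,W')$ has the law of $(U,W)$. Also $m_-(X)=\chi(U)\sigma W'$ unless $U<4u_n$ or $|W|>w_0/2$. That event has probability at most $3n^{-2}$, which therefore bounds the total variation distance between the laws of $(U,m_\pm(X))$. Divide $m_\pm$ by a constant to bring their derivatives below one, and apply the two-point argument. ∎

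**Proof of Corollary 2.** By Jensen's inequality, conditionally on the covariates, we may take $\epsilon=0$. For each $A\in\mathcal L$,
$$\Big\|\sum_iv_{ni}AX_i-Ax\Big\|\le\Big\|\sum_iv_{ni}X_i-x\Big\|,$$
so the first assertion follows from Theorem 2.

For the second, let $x'=\sum_{j>N}x_je_j$ with $N=\lceil K\log n\rceil$. Assumption 2(iii) gives $\|x'\|^2\ge cN^{1-a}$. Hence the variance of $\langle x',X\rangle$ is at most $\lambda_N\|x'\|^2\le C\|x'\|^4/N$. For large $K$, with probability tending to one, $\langle x',X_i\rangle\le\|x'\|^2/2$ for all $i\le n$. Since $\langle x',x\rangle=\|x'\|^2$, every convex combination of the $X_i$ is then at distance at least $\|x'\|/2\ge c\rho_n$ from $x$. ∎

## 4. Discussion

Both new rates have the form $\rho_nd^{-\kappa}$, where $d$ is the largest order of extrapolation that can be afforded. Extrapolation magnifies errors by a factor exponential in $d$. Under finite smoothness the Taylor remainder is a negative power of $\log n$, which allows $d\asymp\log\log n$. Under analyticity only the sampling error matters, which allows $d\asymp\log n$. The numerical constants in Example 2 were chosen to keep the proof short, and we make no claim about their performance in finite samples.

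The inner product of $\mathcal H$ enters Theorem 1 only through the bound on $ES_n^2$. That bound holds, with another constant, in any separable Banach space of type 2. The three theorems therefore extend to such responses.

The assumptions on the covariate are more essential. Gaussianity and the Hilbert norm give (3.1), and the spacing of the eigenvalues supplies the interpolation nodes in Lemma 3. We do not know the corresponding rates for the supremum norm, for strongly clustered eigenvalues, or for non-Gaussian processes. The lower bounds are also pointwise, and they do not cover procedures such as cross-validation that use distances between the observed covariates.
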